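# STATE ESTIMATION OF UNCERTAIN DYNAMICAL SYSTEMS WITH THE LEAST NUMBER OF LIPSCHITZ SENSORS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how many time-invariant scalar measurements are needed to estimate, at an assignable rate, the state of a robustly forward complete system in $\mathbb R^n$ with bounded unknown disturbances and an equilibrium at the origin. For autonomous systems and locally Lipschitz sensors, $k\ge1$ measurements suffice exactly when the rest set admits a locally Lipschitz injection into $\mathbb R^k$. The rest set consists of the states at which zero is a convex combination of admissible velocities. An estimator of order $n+1$ is then enough. Moreover, a typical 1-Lipschitz scalar function serves simultaneously for all such systems, autonomous or not, whose only rest point is the origin. Some of these systems need $n$ measurements of class $C^1$. These results concern exact measurements. For noisy ones, we give an explicit scalar Hölder sensor which, on compact sets free of rest points, determines the trajectory with an error at most proportional to the noise.

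## 1. Introduction

A basic question in the estimation of a system driven by unknown disturbances is how much has to be measured. The usual answer is that every independent disturbance costs a measurement, because otherwise the disturbances can move the state without affecting the output.

For linear systems this principle follows from the rank conditions of Hautus [9]. For smooth nonlinear systems, unknown inputs were studied by Busvelle and Gauthier [4] and by Martinelli [13,14], and observability of differential inclusions by Aubin and Frankowska [3]. Karafyllis and Kravaris [12] constructed estimators with assignable rate of convergence for robustly completely observable uncertain systems. Their hypothesis requires the state to be a function of the output and of finitely many generalized output derivatives that do not depend on the disturbance.

Without disturbances, one measurement is generically enough, as shown by Aeyels [1] and Takens [16]; see [6] for known inputs and [7] for continuous observables. The closest result in spirit to ours is the Bebutov–Kakutani theorem [10]: a flow on a compact metric space is determined by one continuous observable if and only if its fixed point set embeds in the line. Gutman, Jin and Tsukamoto [8] showed that the observable can be made Lipschitz along orbits. Applied to the space of trajectories of an uncertain system, however, these theorems produce a function of the whole trajectory, whereas a sensor sees only the present state.

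The framework of [12] admits both unknown disturbances and non-differentiable output maps. This suggests a question that does not seem to have been raised: **can the non-smoothness of a sensor make up for missing measurements, and how many measurements are then needed?** We study it for systems

$$\dot x(t)=f(t,x(t),d(t)),\qquad y(t)=h(x(t)),\qquad x\in\mathbb R^n,\ d(t)\in D,\ y\in\mathbb R^k, \tag{1.1}$$

with $D$ compact and $f(t,0,d)=0$. The sensor $h$ is required to be time-invariant, since a time-varying sensor could simply scan the coordinates.

Roughly speaking, the only obstruction for Lipschitz sensors comes from the states at which the disturbance can hold the system still. Suppose that these states lie in a closed set $Z$ which admits a locally Lipschitz injection into $\mathbb R^k$. Then there is a locally Lipschitz sensor with $k$ components, depending only on $Z$, with the following property. For every robustly forward complete system of this kind and every positive continuous $\phi$, an estimator of order $n+1$ achieves

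$$\lim_{t\to+\infty}\phi(t)\,|\bar x(t)-x(t)|=0$$

for all initial conditions and all measurable disturbances. The number of disturbances plays no role, and robust complete observability is not needed.

Section 2 contains the definitions and the technical lemmas. In Section 3 we construct the estimator (Theorem 3.1) and deduce the exact number of Lipschitz measurements for autonomous systems (Theorem 3.3). We then show that "Lipschitz" cannot be replaced by "$C^1$" (Theorem 3.5), and give a Hölder sensor that is stable under noise (Theorem 3.7).

These are existence results. The Lipschitz sensors come from Baire's theorem, and the estimators have unbounded gains. We claim neither consistent initialization nor robustness to noise for these estimators.

**Notation**

* $|x|$ is the Euclidean norm, $x'$ the transpose, and $B[c,\rho]$ the closed ball with center $c$ and radius $\rho$. We write $s_+=\max\{s,0\}$.
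* $K^+$ is the set of positive continuous functions on $[0,\infty)$. The class $KL$ has its usual meaning.
* $\operatorname{osc}_I u=\max_I u-\min_I u$, and $\operatorname{conv}$ denotes the convex hull.

## 2. Definitions and Preliminary Technical Results

The lemmas of this section are proved in the Appendix. Throughout, $D\subset\mathbb R^l$ is nonempty and compact, and disturbances are measurable. The map $f$ is continuous, satisfies $f(t,0,d)=0$, and is locally Lipschitz in $x$, uniformly for $d\in D$ and bounded $t$. A **sensor** is a continuous map $h:\mathbb R^n\to\mathbb R^k$, $k\ge1$, with $h(0)=0$. The first two definitions are taken from [11,12].

**Definition 2.1** *System (1.1) is **Robustly Forward Complete (RFC)** if, for all $T,r\ge0$, the solutions with $t_0\in[0,T]$ and $|x(t_0)|\le r$ exist on $[t_0,t_0+T]$ and have a common bound there, independent of the disturbance.*

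**Definition 2.2** *Let $\phi\in K^+$. Consider*

$$\dot\xi=g(t,\xi,y),\qquad \bar x=\Psi(t,y,\xi),\qquad \xi\in\mathbb R^m, \tag{2.1}$$

*where $g,\Psi$ are continuous and vanish for $(\xi,y)=(0,0)$, and $g(t,\xi,h(x))$ is locally Lipschitz in $(x,\xi)$. This system is a **$\phi$-estimator** of order $m$ if (1.1), (2.1) is RFC and there are $\sigma\in KL$, $\beta\in K^+$ such that all solutions satisfy*

$$\phi(t)|\bar x(t)-x(t)|\le\sigma\big(\beta(t_0)|(x(t_0),\xi(t_0))|,\,t-t_0\big),\qquad t\ge t_0. \tag{2.2}$$

*For $\phi\equiv1$ it is called an **estimator**.*

We use the following criterion in the same way as the proof of Theorem 3.3 in [12].

**Proposition 2.3 (Lemmas 3.4 and 3.5 in [11])** *Let $\dot x=f(t,x,d)$ be RFC, with $f$ as above, and let $H(t,x)$ be continuous with $H(t,0)=0$. Suppose that $H(t,x(t))\to0$ as $t\to\infty$, uniformly in the disturbance and for $(t_0,x(t_0))$ in bounded sets. Then $|H(t,x(t))|\le\sigma(\beta(t_0)|x(t_0)|,t-t_0)$ for some $\sigma\in KL$, $\beta\in K^+$.*

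**Definition 2.4** *The **rest set** of (1.1) is*

$$Z_f=\{x\in\mathbb R^n:\ 0\in\operatorname{conv}f(t,x,D)\text{ for some }t\ge0\}.$$

It contains the origin, and it is closed when $f$ is autonomous.

For the rest of this section, fix a closed set $Z\subset\mathbb R^n$ containing the origin, an integer $k\ge1$, and a continuous function $\Lambda:\mathbb R^n\to(0,\infty)$.

**Definition 2.5** *$X_0$ is the set of locally Lipschitz sensors $h:\mathbb R^n\to\mathbb R^k$ that are injective on $Z$ and satisfy $|\nabla h_i|\le\Lambda$ a.e. for $i=1,\dots,k$. $X$ is its closure under locally uniform convergence.*

The space $X$ is completely metrizable. Its elements are locally Lipschitz and obey the same gradient bound. A property is **typical** if it holds on a dense $G_\delta$ subset.

The next notion expresses that a first-order filter can tell a curve advancing inside a small ball from every curve that stays away from the ball.

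**Definition 2.6** *A **test** is a tuple $(c,\rho,e,M,\tau)$, with $c,e\in\mathbb Q^n$, $e\ne0$, positive rationals $\rho,\tau$ and a positive integer $M$, such that $B[c,2\rho]\cap Z=\emptyset$. An $M$-Lipschitz curve $x:[0,\tau]\to B[0,M]$ is called*

* ***inner** if it stays in $B[c,\rho]$ and $e'(x(t)-x(s))\ge t-s$ whenever $s\le t$;*
* ***outer** if $|x(t)-c|\ge2\rho$ for all $t$.*

*Given $h\in X$ and $p>0$, a **record** of the curve is any map $t\mapsto(t,h_1(x(t)),w(t))$ with*

$$\dot w=p\,(h_1(x(t))-w),\qquad |w(0)|\le M. \tag{2.3}$$

*Let $N(h,p)\subset\mathbb R^3$ be the set of all values of records of outer curves. The sensor $h$ **passes** the test if, for some $p>0$, every record of every inner curve takes a value outside $N(h,p)$.*

**Lemma 2.7** *Suppose that $h$ passes a test with gain $p$. Then there is a continuous function $A:[0,\tau]\times\mathbb R^2\to[0,\infty)$, uniformly Lipschitz in its last two arguments, such that:*

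*(i) $A(0,\cdot,\cdot)=A(\tau,\cdot,\cdot)=0$ and $A(\cdot,0,0)=0$;*

*(ii) $A$ vanishes along every record of an outer curve;*

*(iii) the integral of $A$ along every record of an inner curve is at least $1$.*

**Lemma 2.8** *If $X_0\ne\emptyset$, then a typical $h\in X$ is injective on $Z$ and passes every test.*

Lemma 2.8 is the main tool. Its proof uses Baire's theorem and fast oscillations under a gradient constraint, a method familiar from [5]. The difficulty is that a Lipschitz oscillation placed in the ball may be imitated by an outer curve moving back and forth across the level sets of $h_1$. We therefore make $h_1$ almost flat, throughout $\mathbb R^n$, near a fine grid of values. Outer curves can cross these values only slowly, and the oscillation is placed at these values. A preliminary perturbation forces every inner curve to cross the grid.

## 3. Main Results and Examples

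The first result provides one sensor for all systems whose rest points lie in a given set.

**Theorem 3.1** *Let $Z,k,\Lambda$ be as in Section 2, with $X_0\ne\emptyset$. A typical $h\in X$ has the following property. For every RFC system (1.1) with $Z_f\subset Z$ and every $\phi\in K^+$, there is a $\phi$-estimator of order $n+1$ of the form*

$$\dot z=-F_0(t,y,w)\,z+F_1(t,y,w),\qquad \dot w=p(t)(y_1-w),\qquad \bar x=z, \tag{3.1}$$

*where $z\in\mathbb R^n$, $w\in\mathbb R$, and $F_0\ge0$ and $p>0$ are scalar.*

**Proof** By Lemma 2.8 we may assume that $h$ is injective on $Z$ and passes every test. We define the estimator successively on the intervals $[j,j+1]$, $j=0,1,\dots$, called stages. On each stage it has the form

$$\dot z=\tilde q(t)\,(G(y)-z)+a(t,y_1,w)\,(c(t)-z),\qquad \dot w=p(t)(y_1-w), \tag{3.2}$$

with $\tilde q,a\ge0$ and $G,c$ bounded.

*Step 1: the constants of stage $j$.* By RFC there is $R_j\ge j+1$ such that all solutions of (1.1) with $t_0\le j$ and $|x(t_0)|\le j$ remain in $B[0,R_j]$ on $[t_0,j+1]$. Let $M=M_j\ge R_j$ be an integer that bounds $|h|$ on $B[0,R_j]$ and $|f|$ on $[j,j+1]\times B[0,R_j]\times D$. Let $C_j\ge j$ bound the functions $|G|$ and $|c|$ of all earlier stages. Put

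$$\varepsilon=\varepsilon_j=\frac{e^{-j}}{1+\max_{[0,j+2]}\phi},$$

and choose $q$ with

$$q\ge 2M/\varepsilon,\qquad e^{-q}(R_j+C_j)\le\varepsilon. \tag{3.3}$$

The restriction of $h$ to the compact set $Z\cap B[0,R_j]$ has a continuous inverse. Extending and approximating this inverse, we obtain a bounded Lipschitz map $G:\mathbb R^k\to\mathbb R^n$ with $G(0)=0$ and $|G(h(x))-x|<\varepsilon$ on $Z\cap B[0,R_j]$. Hence the compact set

$$K=\{x\in B[0,R_j]:\ |G(h(x))-x|\ge\varepsilon\}$$

is disjoint from $Z$. Let $C$ be the maximum of $|G(h(x))-x|$ on $B[0,R_j]$.

*Step 2: the tests of stage $j$.* Let $(t^*,x^*)\in[j,j+1]\times K$. Since $0\notin\operatorname{conv}f(t^*,x^*,D)$, some rational vector $e$ satisfies $e'f(t^*,x^*,d)>1$ for all $d\in D$. By continuity there are a rational $\rho\in(0,\varepsilon/3]$ and a rational point $c$ with $|c-x^*|<\rho/2$ and $B[c,2\rho]\cap Z=\emptyset$, such that

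$$e'f(t,x,d)\ge1\qquad\text{for } t\ge0,\ |t-t^*|\le\rho,\ x\in B[c,\rho],\ d\in D. \tag{3.4}$$

Finitely many of the sets $\{|t-t^*|<\rho/2,\ |x-c|<\rho/2\}$ cover $[j,j+1]\times K$. Call them $U_1,\dots,U_s$, with data $(c_i,\rho_i,e_i)$, where $s=0$ if $K$ is empty. Choose $T$, the reciprocal of an integer, so small that

$$qT\le1,\qquad (qC+M)T\le\varepsilon,\qquad MT\le\rho_i/2\quad(i=1,\dots,s). \tag{3.5}$$

Put $\tau=T/(2s+1)$. Let $p_i$ and $A_i$ be the gain and the function of Lemma 2.7 for the test $(c_i,\rho_i,e_i,M,\tau)$.

Divide the stage into cycles of length $T$, and each cycle into $2s+1$ slots of length $\tau$. In slot number $2i$ of a cycle, starting at time $\bar t$, set

$$p(t)=p_i,\qquad c(t)=c_i,\qquad a(t,y_1,w)=A_i(t-\bar t,y_1,w).$$

In the odd slots set $a=0$ and $c=0$, and interpolate $p$ linearly, with $p=1$ at the ends of each cycle. Finally let

$$\tilde q(t)=q\,\big(1-\cos(2\pi(t-j)/T)\big),$$

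whose integral over a cycle is $qT$.

Since $a$ vanishes at the ends of the slots and $\tilde q$ at the ends of the stages, the right side of (3.2) is continuous for all $t\ge0$. It is locally Lipschitz in $(z,w,y)$ and vanishes for $(z,w,y)=0$.

*Step 3: a priori bounds.* Consider a solution with

$$t_0\le j,\qquad |(x,z,w)(t_0)|\le j. \tag{3.6}$$

The equations for $w$ and $z$ form a cascade of linear equations, so the solution exists for all $t\ge t_0$. The variable $w$ moves towards $y_1$, and $z$ moves towards a convex combination of $G(y)$ and $c(t)$. Hence $|x|\le R_j$ and $|w|\le M_j$ on $[t_0,j+1]$, and $|z|\le C_j$ on $[t_0,j]$. As $j$ is arbitrary, the composite system is RFC.

*Step 4: the error during stage $j$.* For a solution satisfying (3.6), the restriction of $x$ to slot $2i$ is an $M$-Lipschitz curve in $B[0,M]$. After a time shift, $(t,y_1,w)$ is one of its records. This has two consequences.

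(a) *If $a>0$ at time $t$, then $|c(t)-x(t)|\le\varepsilon$.* Indeed, by Lemma 2.7(ii) the curve in the current slot is not outer. Thus $|c_i-x(t)|\le2\rho_i+M\tau\le3\rho_i\le\varepsilon$.

(b) *If $x$ visits $K$ during a cycle, then $\int a\,dt\ge1$ over that cycle.* Indeed, $(t,x(t))\in U_i$ for some $i$ at the time of the visit. By (3.5), the whole cycle then lies in the region where (3.4) holds for this $i$. So the curve in slot $2i$ is inner, and Lemma 2.7(iii) applies.

Let $V=|z-x|$ and $W=(V-\varepsilon)_+$. From (3.2), (a) and $|\dot x|\le M$ we obtain, almost everywhere,

$$\dot W\le-(\tilde q+a)W+\tilde q\,C\,\mathbf 1_K(x)+M. \tag{3.7}$$

Put $W_m=W(j+mT)$. By (3.3) and (3.5), $MT\le\varepsilon qT/2\le\varepsilon(1-e^{-qT})$. For a cycle in which $x$ does not visit $K$, (3.7) therefore gives

$$W_{m+1}\le e^{-qT}W_m+\varepsilon(1-e^{-qT}).$$

For a cycle in which it does, (3.7), (b) and (3.5) give

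$$W_{m+1}\le\tfrac12e^{-qT}W_m+\varepsilon.$$

By induction, $W_m\le e^{-qmT}W_0+2\varepsilon$. Within a cycle, $W$ exceeds its initial value by at most $\varepsilon$. Consequently

$$V(t)\le V(j)+4\varepsilon_j\quad(j\le t\le j+1),\qquad V(j+1)\le e^{-q}V(j)+3\varepsilon_j. \tag{3.8}$$

*Step 5: conclusion.* Since $V(j)\le R_j+C_j$, (3.3) and (3.8) yield $V(j+1)\le4\varepsilon_j$. The solution also satisfies (3.6) with $j+1$ in place of $j$. Hence $V\le8\varepsilon_j$ on $[j+1,j+2]$, and

$$\phi(t)|z(t)-x(t)|\le8e^{-j},\qquad j+1\le t\le j+2.$$

This holds for all disturbances and every $j$ satisfying (3.6). Proposition 2.3, applied to the composite system with $H=\phi(t)(z-x)$, gives (2.2). ◁

**Corollary 3.2** *Let $Z\ni0$ be closed and countable, for example $Z=\{0\}$. For a typical 1-Lipschitz function $h:\mathbb R^n\to\mathbb R$ with $h(0)=0$, every RFC system (1.1) with $Z_f\subset Z$ has a $\phi$-estimator of order $n+1$ for every $\phi\in K^+$.*

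**Proof** Take $k=1$ and $\Lambda\equiv1$. If $h$ is a 1-Lipschitz sensor and $0<\theta<1$, then $\theta h(x)+b'x$ is injective on $Z$ for all $b$ outside countably many hyperplanes. It is 1-Lipschitz when $|b|\le1-\theta$. Thus $X$ consists of all 1-Lipschitz scalar sensors, and Theorem 3.1 applies. ◁

For autonomous systems the hypothesis on the rest set is also necessary.

**Theorem 3.3** *Let $\dot x=f(x,d)$ be RFC and let $k\ge1$. The following statements are equivalent.*

*(i) There is an estimator for some locally Lipschitz sensor with $k$ components.*

*(ii) For some locally Lipschitz sensor with $k$ components, there is a $\phi$-estimator of order $n+1$ for every $\phi\in K^+$.*

*(iii) Some locally Lipschitz map $\mathbb R^n\to\mathbb R^k$ is injective on $Z_f$.*

**Proof** Suppose (iii). After subtracting a constant, the given map belongs to $X_0$ for $Z=Z_f$ and a sufficiently large continuous $\Lambda$. Theorem 3.1 gives (ii), and (ii) implies (i).

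Suppose (i), with sensor $h$ and estimator (2.1). Let $x^*\in Z_f$, and write $0=\sum\lambda_if(x^*,d_i)$ as a finite convex combination. Let $d^m$ be a disturbance of period $1/m$ that equals $d_i$ during a fraction $\lambda_i$ of each period. Let $(x^m,\xi^m)$ be the corresponding solution starting from $(x^*,0)$ at time $0$.

By RFC these solutions are uniformly bounded, hence equicontinuous, on bounded intervals. Since $\int_0^tf(x^*,d^m(s))\,ds=O(1/m)$, Gronwall's inequality shows that $x^m\to x^*$ locally uniformly. Therefore $\xi^m$ converges to the unique solution $\xi^*$ of

$$\dot\xi=g(t,\xi,h(x^*)),\qquad \xi(0)=0.$$

Passing to the limit in (2.2) gives $\Psi(t,h(x^*),\xi^*(t))\to x^*$ as $t\to\infty$. The left side depends on $x^*$ only through $h(x^*)$. Hence $h$ is injective on $Z_f$. ◁

**Example 3.4** Every closed set $Z\ni0$ is a rest set. Indeed, it is the rest set of the RFC system

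$$\dot x=\operatorname{dist}(x,Z)\,(v+d),\qquad |v|=1,\quad d\in B[0,1/2].$$

For every $n\ge3$, the least number of Lipschitz measurements is one if $Z$ is a segment, two if $Z$ is a circle, and three if $Z$ is a finite non-planar polygonal graph.

Next we show that the regularity in Theorem 3.1 cannot be raised to $C^1$. Part (b) shows that Lipschitz sensors pay for the missing measurements with sensitivity to noise.

**Theorem 3.5** *Let $\dot x=f(x,d)$ be RFC and let $k<n$. Suppose that $B[v,r]\subset f(x,D)$ for all $x$ in a nonempty open set $U$, where $v\ne0$ and $r>0$.*

*(a) If every point of $U$ is the endpoint of a bounded solution defined on $(-\infty,0]$, then no $C^1$ sensor with $k$ components admits an estimator.*

*(b) If $h$ is a locally Lipschitz sensor with $k$ components and $\tau>0$ is sufficiently small, then there is no constant $C$ such that all pairs of solutions $x,\tilde x:[0,\tau]\to U$ satisfy*

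$$|x(\tau)-\tilde x(\tau)|\le C\max_{[0,\tau]}|h(x)-h(\tilde x)|.$$

**Proof** By Filippov's selection lemma, every Lipschitz curve in $U$ with velocity in $B[v,r]$ is a solution.

(a) Choose $x^*\in U$ where the rank of $Dh$ is largest. The rank is constant near $x^*$ and less than $n$. By the rank theorem there are a $C^1$ chart $\Phi$ at $x^*$ and a vector $b\ne0$ such that $h\circ\Phi^{-1}$ is constant in the direction $b$. Scale $b$ so that $|D\Phi(x^*)^{-1}b|<r$. For small $s_0>0$, the curves

$$x(s)=x^*+sv,\qquad \tilde x(s)=\Phi^{-1}\big(\Phi(x(s))+sb\big),\qquad 0\le s\le s_0,$$

are solutions with the same output and different endpoints.

Precede both by the last $T$ time units of a solution on $(-\infty,0]$ that ends at $x^*$ and is bounded by $B$. Shift time so that the resulting solutions start at $0$. An estimator started from $\xi=0$ produces the same estimate for both. Thus (2.2) gives

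$$0<|x(s_0)-\tilde x(s_0)|\le2\sigma(\beta(0)B,T+s_0),$$

which is impossible for large $T$.

(b) By Rademacher's theorem, $h$ is differentiable at some $x^*\in U$. Take $b\in\ker Dh(x^*)$ with $|b|=r$. For $0<s<\tau$ put

$$x(t)=x^*+(t-\tau+s)v,\qquad \tilde x(t)=x(t)+(t-\tau+s)_+\,b.$$

These are solutions in $U$ if $\tau$ is small. Their endpoints differ by $rs$, while their outputs differ by $o(s)$ as $s\to0$. ◁

**Example 3.6** Consider the uncertain linear system

$$\dot x=(A+\Delta(t))\,x,\qquad \|\Delta(t)\|\le\epsilon,$$

where $A$ is the identity or an invertible skew-symmetric matrix, $\|\cdot\|$ is the operator norm, and $0<\epsilon<1/\|A^{-1}\|$. The velocity set at $x$ is $B[Ax,\epsilon|x|]$, so $Z_f=\{0\}$. The hypotheses of Theorem 3.5 hold near every $x\ne0$. Hence this system needs **$n$ measurements of class $C^1$, but only one Lipschitz measurement**.

For $k<n$ the system is not robustly completely observable in the sense of [12, Definition 2.4], whatever the sensor. Indeed, a $C^1$ function whose derivative along the system is independent of $\Delta$ is independent of $x$. All generalized output derivatives in that definition are therefore functions of $(t,y)$. Complete observability would then make $h$ injective, contradicting invariance of domain.

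The obstruction in Theorem 3.5(b) disappears for sensors that are slightly rougher than Lipschitz. The following construction uses a lacunary series, as does Assouad's embedding of snowflaked spaces [2]. Here the motion of the state allows the target to be one-dimensional. The idea of labelling space so that paths can be recovered from noisy labels also occurs, in discrete form, in the trajectory codes of [15].

**Theorem 3.7** *For every $n$ and every $\alpha\in(0,1]$ there is a scalar sensor $h$, locally Hölder continuous of every exponent less than $\alpha$, with the following property. For all $M\ge1$ and $\tau>0$ there is $C$ such that*

$$\max_{[0,\tau]}|x-\tilde x|\le C\Big(\max_{[0,\tau]}|h(x)-h(\tilde x)|\Big)^{1/\alpha} \tag{3.9}$$

*whenever $x,\tilde x:[0,\tau]\to B[0,M]$ are $M$-Lipschitz and*

$$|x(t)-x(s)|\ge|t-s|/M\qquad\text{for all }s,t\in[0,\tau]. \tag{3.10}$$

**Proof** List all triples $(P,\nu,m)$, where $P$ is a monomial in $x$ of degree one or two, $\nu\in\{0,1,2,3\}$ and $m\in\{1,\dots,n\}$. Let $N$ be their number. Repeat the list periodically to obtain $(P_j,\nu_j,m_j)$ for $j\ge1$. Put

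$$r_j=2^{-j^2},\qquad a_j=2^{j^{3/2}}r_j^{\alpha}.$$

For $J\ge0$ a multiple of $N$ and $J<j\le J+N$, let $\psi_j(x)=1+\cos\big(P_j(x)/r_J+\nu_j\pi/2\big)$. Define

$$h(x)=\sum_{j\ge1}a_j\,\psi_j(x)\,\sin(x_{m_j}/r_j). \tag{3.11}$$

Below, constants and $o(\cdot)$ terms depend only on $n,\alpha,M,\tau$.

On $B[0,M]$, the $j$-th term of (3.11) is bounded by $2a_j$ and has Lipschitz constant $O(a_j/r_j)$. The ratio of successive terms tends to $0$ for the sequence $a_j$, and to $\infty$ for $a_j/r_j$. Hence

$$\sum_{i>j}a_i=o(a_j),\qquad r_j\sum_{i<j}a_i/r_i=o(a_j). \tag{3.12}$$

At points whose distance lies in $[r_{j+1},r_j]$, the values of $h$ therefore differ by $O(a_j)$. Since $a_j/r_{j+1}^{\gamma}\to0$ for every $\gamma<\alpha$, the Hölder assertion follows.

Let $\delta=\max_{[0,\tau]}|h(x)-h(\tilde x)|$. We claim that, for all multiples $J$ of $N$ from some $J_0$ on,

$$\delta\le a_{J+N}/4\quad\Longrightarrow\quad \max_{[0,\tau]}|x-\tilde x|=O(r_J). \tag{3.13}$$

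Fix $t\in[0,\tau]$ and an interval $I\subset[0,\tau]$ of length $2\pi M\sqrt n\,r_{J+1}$ containing $t$. By (3.10), some coordinate $x_m$ changes by at least $2\pi r_{J+1}$ between the endpoints of $I$. Given $P$ and $\nu$, let $j\in(J,J+N]$ be the index of $(P,\nu,m)$. The ratio $r_{J+1}/r_j$ is an integer; divide $I$ into that many equal parts. On one of them, $I'$, the coordinate $x_m$ changes by at least $2\pi r_j$.

The length of $I'$ is $O(r_j)$. By (3.12), along either curve, the terms of (3.11) other than the $j$-th have total oscillation $o(a_j)$ on $I'$. Along either curve, $\psi_j$ differs on $I$ from its value at time $t$ by $O(r_{J+1}/r_J)=o(1)$. Since $\sin(x_m/r_j)$ takes both values $\pm1$ along $x$ on $I'$, we get

$$\operatorname{osc}_{I'}h(x)\ge2a_j\psi_j(x(t))-o(a_j),\qquad \operatorname{osc}_{I'}h(\tilde x)\le2a_j\psi_j(\tilde x(t))+o(a_j).$$

These oscillations differ by at most $2\delta\le a_j/2$. So, for large $J$,

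$$\psi_j(x(t))-\psi_j(\tilde x(t))\le1/2 .$$

Using all four values of $\nu$, the cosines of $P(x(t))/r_J$ and $P(\tilde x(t))/r_J$ differ by at most $1/2$, and so do their sines. The difference of these two angles is thus never an odd multiple of $\pi$. As it is continuous in $t$,

$$\operatorname{osc}_{[0,\tau]}\big(P(x)-P(\tilde x)\big)\le2\pi r_J \tag{3.14}$$

for every monomial $P$ of degree one or two.

Put $E=x-\tilde x$ and $v=x(\tau)-x(0)$. For degree one, (3.14) gives $E(t)=E(0)+O(r_J)$. For degree two, the identity $xx'-\tilde x\tilde x'=Ex'+xE'-EE'$ then gives

$$E(0)v'+vE(0)'=O(r_J).$$

The Frobenius norm of the left side is at least $|E(0)||v|$, and $|v|\ge\tau/M$. This proves (3.13).

If $\delta=0$, let $J\to\infty$ in (3.13). If $\delta>a_{J_0+N}/4$, then (3.9) follows from $|E|\le2M$. Otherwise take the largest multiple $J\ge J_0$ of $N$ with $\delta\le a_{J+N}/4$. Then $\delta>a_{J+2N}/4$, and

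$$a_{J+2N}/r_J^\alpha=2^{(J+2N)^{3/2}-4\alpha N(J+N)}$$

is bounded below by a positive constant. Thus $r_J=O(\delta^{1/\alpha})$, and (3.9) follows from (3.13). ◁

**Remark 3.8:** Fix a bounded time interval and a compact set disjoint from $Z_f$. The covering argument leading to (3.4) gives $M$ and $\tau$ such that every solution staying in this set satisfies (3.10) on windows of length $\tau$. If two such solutions both fit a noisy measurement to within $\delta$ on a window, they therefore differ by $O(\delta^{1/\alpha})$ there. For $\alpha=1$ this is the order of accuracy of a full state measurement. The statement concerns the information in the output; we do not construct a differential equation that attains this accuracy.

## 4. Conclusions

For an autonomous RFC system of the form (1.1), the least positive number of locally Lipschitz measurements that permits state estimation is determined by the rest set alone. With that number, every rate of convergence is achieved by an estimator of order $n+1$. When the origin is the only rest point, one typical Lipschitz function serves all RFC systems at once, although some of them need $n$ continuously differentiable measurements. On compact sets free of rest points, one Hölder measurement determines the trajectory with an error at most proportional to the noise. It remains open whether an estimator of fixed finite order can achieve this noise bound.

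## Appendix

**Proof of Lemma 2.7:** If there are no inner curves, take $A=0$. Otherwise, the inner curves and the outer curves form compact subsets of $C([0,\tau];\mathbb R^n)$, and a record depends continuously on the curve and on $w(0)$. Hence $N(h,p)$ is compact. It contains all points $(t,0,0)$, because $0\in Z$ makes the zero curve outer. Define

$$\Gamma(h,p)=\min\int_0^\tau t(\tau-t)\operatorname{dist}\big((t,h_1(x(t)),w(t)),N(h,p)\big)\,dt, \tag{A1}$$

where the minimum is over all records of inner curves. By compactness, $h$ passes the test with gain $p$ exactly when $\Gamma(h,p)>0$. In that case

$$A(t,u,w)=\Gamma(h,p)^{-1}\,t(\tau-t)\operatorname{dist}\big((t,u,w),N(h,p)\big)$$

has the required properties. ◁

**Proof of Lemma 2.8:** For each positive integer $m$, consider the sensors in $X$ that separate all pairs of points of $Z\cap B[0,m]$ at distance at least $1/m$. They form an open set containing $X_0$. Hence injectivity on $Z$ is typical.

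There are countably many tests. By Baire's theorem it suffices to show that the sensors passing a fixed test $(c,\rho,e,M,\tau)$ form an open dense subset of $X$. We may assume that inner curves exist.

If $h_1$ changes by at most $\epsilon$ on $B[0,M]$, then by (2.3) every record changes by at most $2\epsilon$. Thus $\Gamma(h,p)$ in (A1) is continuous in $h$ for each $p$. This proves openness.

For density it suffices to approximate a sensor $h\in X_0$. Multiplying it by a constant close to $1$, we may assume that $u=h_1$ satisfies $|\nabla u|\le\theta\Lambda$ with $\theta<1$. Choose $\theta_1\in(\theta,1)$ and $\eta\in(0,1/4)$ with

$$\frac{\theta}{1-2\eta}<\theta_1,\qquad \frac{\theta_1}{1-2\eta}\le1. \tag{A2}$$

Put

$$\ell=\min_{B[c,2\rho]}\Lambda,\qquad L=M\max_{B[0,M]}\Lambda,\qquad \chi(x)=\min\{1,(2-|x-c|/\rho)_+\}.$$

For $\delta>0$ and $0\le\mu<1$, let $S_{\mu,\delta}:\mathbb R\to\mathbb R$ be the continuous function that satisfies

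$$S_{\mu,\delta}(m\delta+s)=m\delta+\mu s\qquad(m\in\mathbb Z,\ |s|\le\eta\delta)$$

and is affine on each remaining interval. It is non-decreasing, has Lipschitz constant at most $1/(1-2\eta)$, and differs from the identity by at most $\delta$. For $\mu>0$ it is a homeomorphism.

*Step 1: forcing the output to move.* For $b>0$ put $\delta=b\tau/2$ and $v(x)=u(x)-b\,e'x$. Define

$$u_1=u+\chi\cdot\big(S_{0,\delta}(v)-v\big)=(1-\chi)u+\chi\cdot\big(S_{0,\delta}(v)+b\,e'x\big).$$

Then $|u_1-u|\le\delta$, and $u_1=u$ outside $B[c,2\rho]$. Almost everywhere in this ball,

$$|\nabla u_1|\le\frac{\theta\Lambda+b|e|}{1-2\eta}+b|e|+\frac{\delta}{\rho}.$$

By (A2), $|\nabla u_1|\le\theta_1\Lambda$ for all sufficiently small $b$. Fix such a $b$.

Suppose that $u_1$ is constant along an inner curve. Since $\chi=1$ there,

$$S_{0,\delta}(v(x(t)))=\text{const}-b\,e'x(t).$$

This function is strictly decreasing, and it drops by at least $b\tau=2\delta$. Some multiple $m\delta$ therefore lies strictly between its initial and final values. Then $v(x(t))$ traverses the whole interval $[m\delta-\eta\delta,m\delta+\eta\delta]$, on which $S_{0,\delta}$ is constant. This contradicts strict monotonicity.

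By compactness, there is $\gamma>0$ such that

$$\operatorname{osc}_{[0,\tau]}u_1(x)\ge\gamma\qquad\text{for every inner curve}. \tag{A3}$$

*Step 2: marking the ball.* Take any $\delta_1\in(0,\gamma/3]$, and put

$$\kappa=\frac{\ell}{2|e|},\qquad \mu=\min\Big\{\frac14,\frac{\kappa}{20L}\Big\},\qquad t_1=\frac{\eta\delta_1}{2L}.$$

Let $\zeta:\mathbb R\to[0,1]$ be Lipschitz, equal to $1$ at distance at most $\eta\delta_1/2$ from $\delta_1\mathbb Z$, and equal to $0$ at distance at least $\eta\delta_1$. For large $p$ define

$$u_2(x)=S_{\mu,\delta_1}(u_1(x))+\frac{\kappa}{p}\,\chi(x)\,\zeta(u_1(x))\,\sin(p\,e'x). \tag{A4}$$

Where $\operatorname{dist}(u_1,\delta_1\mathbb Z)>\eta\delta_1$, the second term vanishes, and $|\nabla u_2|\le\Lambda$ by (A2). Almost everywhere on the complementary set, the first term has gradient of norm at most $\Lambda/4$. The second term is supported in $B[c,2\rho]$, and its gradient has norm at most $\ell/2+O(1/p)$. Hence $|\nabla u_2|\le\Lambda$ a.e. for large $p$.

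On $Z$ we have $u_2=S_{\mu,\delta_1}(u)$, and $S_{\mu,\delta_1}$ is injective and fixes $0$. Therefore

$$\tilde h=(u_2,h_2,\dots,h_k)\in X_0,\qquad |\tilde h-h|\le\delta+\delta_1+\kappa/p.$$

This distance can be made arbitrarily small. It remains to show that $\tilde h$ passes the test with gain $p$ when $p$ is large. Write $y(t)=u_2(x(t))$. Note that $u_1(x(t))$ is $L$-Lipschitz along inner and outer curves. We compare their records in the region

$$Q=\{(t,y,w):\ t\ge t_1,\ \operatorname{dist}(y,\delta_1\mathbb Z)\le\mu\eta\delta_1/2\}.$$

*Step 3: outer curves.* Along an outer curve, $y=S_{\mu,\delta_1}(u_1(x))$. If the record lies in $Q$ at time $t$, then $u_1(x(t))$ is within $\eta\delta_1/2$ of a multiple of $\delta_1$. On $[t-t_1,t]$ it stays within $\eta\delta_1$ of this multiple, so $y$ is $\mu L$-Lipschitz there.

Now $\frac{d}{dt}(y-w)=\dot y-p(y-w)$, while $|y|\le L$ and $|w|\le\max\{L,M\}$. Hence, for large $p$,

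$$|y(t)-w(t)|\le\frac{\mu L}{p}+(2L+M)\exp(-pt_1)<\frac{\kappa}{10p}.$$

Thus

$$|y-w|<\frac{\kappa}{10p}\qquad\text{on }N(\tilde h,p)\cap Q. \tag{A5}$$

*Step 4: inner curves.* By (A3), along an inner curve $u_1$ takes three consecutive values $(m-1)\delta_1$, $m\delta_1$, $(m+1)\delta_1$. Between times at which the two extreme values are taken, there is $t^*$ with $u_1(x(t^*))=m\delta_1$. Both $t^*$ and $\tau-t^*$ are at least $\delta_1/L>t_1$.

Assume $2\pi/p\le t_1$, and let $I=[t^*,t^*+2\pi/p]$. On $I$ we have $\chi(x)=\zeta(u_1(x))=1$, so (A4) gives

$$\Big|\,y(t)-m\delta_1-\frac{\kappa}{p}\sin(p\,e'x(t))\Big|\le\frac{2\pi\mu L}{p}\le\frac{\kappa}{2p}. \tag{A6}$$

If also $2\kappa/p\le\mu\eta\delta_1/2$, the record lies in $Q$ throughout $I$. The phase $p\,e'x(t)$ increases by at least $2\pi$ on $I$, so (A6) yields $\operatorname{osc}_Iy\ge\kappa/p$.

Let $E=\max_I|y-w|$. By (2.3), $\operatorname{osc}_Iw\le2\pi E$, and therefore

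$$\kappa/p\le\operatorname{osc}_Iy\le(2+2\pi)E.$$

It follows that $E>\kappa/(10p)$. By (A5), the record takes a value outside $N(\tilde h,p)$.

All the conditions imposed on $p$ are independent of the curve and of $w(0)$. Hence $\tilde h$ passes the test. ◁
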